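# On the modes of Gaussian quadratic forms with applications to the Lévy concentration function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many modes the random variable
$$S=\sum_{k\ge1}\big[\lambda_k(Z_k^2-1)+\mu_kZ_k\big]$$
can have, where the $Z_k$ are independent standard Gaussians and $\lambda,\mu\in\ell^2$. It is known that $S$ is unimodal if $\mu=0$, and that a single term has at most two modes. We show that when the $\lambda_k$ take both signs, $d$ terms can produce $d+1$ modes, and an infinite series can have a smooth density with infinitely many. Nevertheless, every such law is a mixture of four unimodal laws, with weights determined by the two extreme terms. Three components are sometimes necessary. Consequently, the Lévy concentration function at $\varepsilon$ determines, within a factor of 4, both the total variation distance between $S$ and $S+\varepsilon$ and the largest probability of a Borel set of measure $\varepsilon$. These bounds need no assumption on the signs, number or sizes of the coefficients.

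## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. and let $h$ be a symmetric, square integrable kernel. After centering, the statistic $U_n=\binom n2^{-1}\sum_{i<j}h(X_i,X_j)$ is approximated in law by a Gaussian quadratic form
$$S=\sum_{k\ge1}\big[\lambda_k(Z_k^2-1)+\mu_kZ_k\big].\tag{1}$$
The linear part dominates far from degeneracy, and the quadratic part dominates near it. Choudhary and Kuchibhotla (2026) study the concentration function
$$Q_S(\varepsilon)=\sup_x\mathbb P(x<S\le x+\varepsilon)$$
across this transition. Their bound has a Gaussian part and a chi-square part, and they point out that the true behavior depends on the signs of the $\lambda_k$.

The two parts are visible in the density. For $h(x,y)=xy$ and data with mean $\theta$ and variance $\sigma^2$, the form is an affine image of $(Z+m)^2$ with $m=\sqrt n\,\theta/\sigma$. For large $m$ this has two peaks: a nearly Gaussian bump near $m^2$ and a pole at $0$. The best window of length $\varepsilon$ sits at the bump for moderate $\varepsilon$ and at the pole for very small $\varepsilon$.

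This suggests two questions. *How many peaks can a general form have? And since $Q_S$ examines one interval at a time, can it overlook mass that is spread over many peaks?* We show that the number of peaks can be infinite, and that $Q_S$ still never loses more than a factor of 4.

### 1.1 Organization

**Section 2** recalls the link with $U$-statistics and reviews earlier work. **Section 3** fixes notation. **Section 4** states the results, and **Section 5** explains the ideas and states two lemmas. **Section 6** gives applications. **Sections 7 and 8** prove the two main theorems, and **Section 9** lists what remains open. The appendix contains the remaining proofs.

## 2 Distributional approximations for $U$-statistics

### 2.1 The approximating quadratic form

Write the Hoeffding projections of $h$ as $H_1=\sum_k a_k\phi_k$ and $H_2=\sum_k b_k\,\phi_k\otimes\phi_k$, with orthonormal $\phi_k$. Choudhary and Kuchibhotla (2026) approximate the centered statistic by $W_n=\widetilde W_n+R_n$, where
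$$\widetilde W_n=\sum_k\Big[\frac{2a_k}{\sqrt n}Z_k+\frac{b_k}{n}(Z_k^2-1)\Big],\qquad R_n=-\sum_k\frac{b_k\,(\chi_k^2-(n-1))}{n(n-1)}.\tag{2}$$
Here the $\chi^2_k$ are chi-square variables with $n-1$ degrees of freedom, independent of each other and of the $Z_k$.

Every form (1) occurs as a $\widetilde W_n$. Indeed, let each observation be a standard Gaussian sequence and take
$$h(x,y)=n\sum_k\lambda_kx_ky_k+\tfrac{\sqrt n}2\sum_k\mu_k(x_k+y_k).$$

### 2.2 Literature Review

If $\mu=0$, then $S$ is self-decomposable, hence unimodal by Yamazato (1978). The same theorem applies if $|\mu_k|\le2|\lambda_k|$ for *every* $k$ with $\lambda_k\ne0$. Kwaśnicki (2020), building on Simon (2015), shows that a class containing the central forms is weakly bell-shaped. He does so by splitting off a Pólya frequency function from a density that is monotone on each side of a point. We borrow this idea in Section 7 and in the appendix.

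Less is known with noncentral terms. A noncentral chi-square law with at least two degrees of freedom is log-concave (Karlin, 1968). Yu (2011) shows that $(Z+m)^2$ has a decreasing density for $m^2$ up to about $4.217$ and is bimodal beyond that. Gaunt and Ouimet (2026) study log-convexity and log-concavity for sums and differences of two noncentral gamma variables. We know of no earlier result showing that the number of modes is unbounded, or that the number of unimodal components is bounded. The least number of such components is the *unimodal category* of Baryshnikov and Ghrist (2011).

For shifts, Kosov (2018) gives $d_{\rm TV}(S,S+\varepsilon)\le C\varepsilon^{1/2}\operatorname{Var}(S)^{-1/4}$. Kosov (2021) gives a bound linear in $\varepsilon$ when two of the $\lambda_k$ have the same sign, and also allows polynomial perturbations. Corollary 1 below identifies the order of the shift distance with $Q_S(\varepsilon)$ for every form and every $\varepsilon$.

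## 3 Notation

A *form* is a nonconstant variable (1) with $\lambda,\mu\in\ell^2$, possibly plus a constant. If $\lambda_k\ne0$, put $m_k=\mu_k/(2\lambda_k)$, so that the $k$-th term is $\lambda_k(Z_k+m_k)^2$ up to a constant. A term is *noncentral* if $\lambda_k\mu_k\neq0$.

The *extreme* terms are those with the largest positive and the most negative $\lambda_k$. An extreme term is *simple* if no other term has the same $\lambda_k$. If there is a simple positive extreme term, with index $k$, put $\omega_+=e^{-m_k^2/2}$. Otherwise put $\omega_+=0$. Define $\omega_-$ in the same way from the negative terms.

The density $f_S$ is smooth except possibly at one point. For a finite sum $\sum\lambda_k(Z_k+m_k)^2$ this follows from Lemma 2, and the exceptional point is $0$, which we call the *vertex*. If there is a purely Gaussian term, or infinitely many $\lambda_k\neq0$, the characteristic function decays faster than any power.

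The *number of modes* $\mathfrak m(S)$ is the supremum of those $n$ for which there are points of smoothness $x_1<\dots<x_{2n-1}$ with
$$f_S(x_1)>f_S(x_2)<f_S(x_3)>\dots<f_S(x_{2n-1}).$$
It counts the peaks of the density, including a pole. We write $V(g)$ for the number of sign changes of a function $g$, with zeros ignored.

A law is *unimodal* if its distribution function is convex to the left of some point and concave to the right of it. Point masses count as log-concave. We use three classical facts; see Dharmadhikari and Joag-Dev (1988).

- The unimodal laws and the log-concave laws are each closed under weak limits.
- The convolution of a unimodal law with a log-concave law is unimodal (Ibragimov, 1956).
- Marginals of log-concave functions are log-concave (Prékopa, 1973).

## 4 The Main Results and their Properties

**Theorem 1 (Four unimodal components).**

(a) *The law of every form $S$ is a mixture of four unimodal laws, with weights*
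$$\omega_+\omega_-,\qquad \omega_+(1-\omega_-),\qquad (1-\omega_+)\omega_-,\qquad (1-\omega_+)(1-\omega_-).$$
*The last component is log-concave.*

(b) *If each simple extreme term has $m_k^2\le2+\sqrt2$, then $S$ is unimodal.*

(c) *There is a form with two terms whose law is not a mixture of two unimodal laws.*

**Theorem 2 (Many modes).**

(a) *For every $d\ge1$ there is a form with $d$ terms and $\mathfrak m(S)\ge d+1$.*

(b) *There is a form with $\lambda,\mu\in\ell^1$ and a $C^\infty$ density such that $\mathfrak m(S)=\infty$.*

**Theorem 3 (Upper bound).** *A form with $n$ noncentral terms, and any number of other terms, has $\mathfrak m(S)\le7\cdot2^n$.*

**Corollary 1.** *For every form $S$ and every $\varepsilon>0$,*
$$Q_S(\varepsilon)\le d_{\rm TV}(S,S+\varepsilon)\le4Q_S(\varepsilon),\qquad Q_S(\varepsilon)\le\sup_{|E|\le\varepsilon}\mathbb P(S\in E)\le4Q_S(\varepsilon),$$
*where $E$ ranges over Borel sets. If $R$ is integrable and independent of $S$, then*
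$$d_{\rm TV}(S,S+R)\le8\,Q_S(\mathbb E|R|).$$

The results give the following picture.

**(S1)** If there is no simple extreme term, then $S$ is log-concave, whatever $\mu$ is.

**(S2)** If the simple extreme terms are mildly noncentral, then $S$ is unimodal, however noncentral the other terms are. By Yu's result, the threshold $2+\sqrt2\approx3.41$ cannot be raised to $4.22$.

**(S3)** If there are simple, strongly noncentral extreme terms, then $S$ need not be unimodal. It is still within $\omega_++\omega_-$ of a log-concave law in total variation.

**(S4)** In that last regime, smaller terms of both signs can create any number of modes. For the forms in Theorem 2(a) and small $\varepsilon$, the function $x\mapsto\mathbb P(x<S\le x+\varepsilon)$ has at least $d+1$ local maxima.

**Comparison with concentration function bounds.** Corollary 1 turns any upper bound for $Q_S$, such as those implied by Bobkov, Naumov and Ulyanov (2020), into a bound in total variation and on arbitrary sets. When using the bound of Choudhary and Kuchibhotla (2026), one should replace $\mu$ by $\mu/2$. The modulus of the characteristic function in their proof is that of $\lambda(Z^2-1)+2\mu Z$. Our proofs do not use their estimate.

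## 5 Sketch of the Proofs

For Theorem 1, we split the density of each extreme term into a central part and a remainder. The remainder stays log-concave when all the smaller terms of the same sign are added. The central part gives a log-concave variable plus one with a decreasing density. This leaves two choices on each side, and each of the four combinations is unimodal.

For Theorem 2, we add a term $(1+\eta Z)^2$ with $\eta$ small. It acts almost as a translation by 1. It also plants an exponentially small singularity at the vertex, where the translated density used to be smooth. In dimension $d$ this singularity appears only in derivatives of order about $d/2$. So it creates a mode if the old density is sufficiently flat there. The key point is that one can use the singularity to produce a still flatter point nearby, and then repeat. A degree argument keeps the flatness conditions solvable.

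Both of the following lemmas are proved in the appendix.

**Lemma 1.** *Let $S,S_1,S_2,\dots$ be forms.*

(i) *If $S_j\to S$ in law, then $\mathfrak m(S)\le\liminf\mathfrak m(S_j)$.*

(ii) *If $V(f_S')\ge2n$, then $\mathfrak m(S)\ge n+1$.*

(iii) *If $f_S\in C^1(\mathbb R)$, then $V(f_S')\ge2\mathfrak m(S)-1$.*

A *standard form of signature $(p,q)$* is a sum $B(z)$ of $p$ terms $z_i^2$ and $q$ terms $-z_i^2$ on $\mathbb R^d$, where $d=p+q$. For a real Schwartz function $w$, let $M[w]$ be the density of the image of $w(z)\,dz$ under $B$. Its singularity at $0$ is classical (Tengstrand, 1960). We need the following uniform version.

**Lemma 2.** *The map $w\mapsto M[w]$ is continuous from Schwartz space to $C^\infty(\mathbb R\setminus\{0\})$. Let $k\ge1$ and $\gamma=k+1-d/2$. There is a continuous norm $\|\cdot\|$ on Schwartz space such that, for $0<|x|\le1$,*
$$|M[w]^{(k)}(x)|\le\|w\|\,|x|^{-1/4}\qquad\text{if }\gamma\le0,$$
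$$\big|M[w]^{(k)}(x)-w(0)\,c_k^{\operatorname{sgn}x}\,|x|^{-\gamma}\big|\le\|w\|\,|x|^{1/4-\gamma}\qquad\text{if }\gamma>0,$$
*where*
$$c_k^-=\pi^{d/2-1}\Gamma(\gamma)\sin\frac{\pi q}2,\qquad c_k^+=(-1)^k\pi^{d/2-1}\Gamma(\gamma)\sin\frac{\pi p}2 .$$

## 6 Applications

### 6.1 The cost of dropping the sample variances

Choudhary and Kuchibhotla (2026) discard $R_n$ from (2), which can only increase the concentration function. Since $\mathbb ER_n^2=2\|b\|_2^2/(n^2(n-1))$, Corollary 1 shows that the same concentration function controls the resulting change in the whole law:
$$d_{\rm TV}(W_n,\widetilde W_n)\le8\,Q_{\widetilde W_n}\!\Big(\frac{\sqrt2\,\|b\|_2}{n\sqrt{n-1}}\Big).$$
This holds for every kernel, whatever its degree of degeneracy.

### 6.2 Student's $t$-statistic kernel

Let $h(x,y)=xy^2+x^2y$, and suppose $\mathbb EX=0$, $\mathbb EX^2=1$ and $\xi=\mathbb EX^4-1\in(0,\infty)$. Assume that $r=\xi^{-1/2}\,\mathbb EX^3$ lies in $(-1,1)$. The eigenfunctions are proportional to $x\pm\xi^{-1/2}(x^2-1)$, with
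$$b_\pm=\pm\xi^{1/2}(1\pm r),\qquad a_\pm^2=\tfrac12(1\pm r).$$
Hence $m_\pm^2=na_\pm^2/b_\pm^2\ge n/(4\xi)$. By Lemma 2, the density of $\widetilde W_n$ has a logarithmic pole for every $n$. Even so, Theorem 1 places $\widetilde W_n$ within $2e^{-n/(8\xi)}$ of a log-concave law in total variation.

### 6.3 Rotation invariant kernels

Let the data be uniform on a circle or a sphere, and let $H_2$ be rotation invariant. Each nonzero eigenvalue then has multiplicity at least two, since its eigenspace is a sum of spaces of nonconstant spherical harmonics. By (S1), $\widetilde W_n$ is log-concave for every choice of $H_1$.

## 7 Proof of Theorem 1 and Corollary 1

Write $S=X-Y+\sigma Z_0$ with independent summands, where $X$ collects the terms with $\lambda_k>0$ and $-Y$ collects those with $\lambda_k<0$. Additive constants play no role. Part (c) is proved in Section S.4.

**1. A class with unimodal differences.** Call a variable *tame* if it is a limit in law of independent sums $A+L$ of the following kind. The variable $L$ is log-concave. The variable $A\ge0$ has a nonincreasing density $g_A$ on $(0,\infty)$ and possibly an atom at $0$. Log-concave variables are tame.

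For independent $A,A'$ of this kind, $A-A'$ has density $\mathbb Eg_A(x+A')$ on $x>0$, which is nonincreasing. By symmetry its density is nondecreasing on $x<0$. So $A-A'$ is unimodal. By Ibragimov's theorem and passage to the limit,
$$X,\ Y\text{ tame}\ \Longrightarrow\ X-Y+\sigma Z_0\text{ unimodal}.\tag{3}$$

**2. Absorbing smaller terms.** Let $T$ have density $e^{-x/(2\lambda)}\psi(x)$, where $\psi$ is nondecreasing and log-concave on $\mathbb R$. Let $P(z)=\sum_{j\le N}\lambda_j(z_j+m_j)^2$ with $0<\lambda_j\le\lambda$. If $Z=(Z_1,\dots,Z_N)$ is independent of $T$, the density of $T+P(Z)$ is proportional to
$$e^{-x/(2\lambda)}\int\psi\big(x-P(z)\big)\exp\Big(\frac{P(z)}{2\lambda}-\frac{|z|^2}2\Big)dz .$$
Both $x-P(z)$ and the exponent are concave, so the integrand is log-concave in $(x,z)$. By Prékopa's theorem, $T+P(Z)$ is log-concave. Infinite centered sums follow by taking limits.

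We use two choices of $\psi$, both vanishing for $x<0$:
$$\psi_1(x)=C\,I_0\big(m\sqrt{x/\lambda}\big),\qquad \psi_2(x)=C\,x^{-1/2}\big(\cosh(m\sqrt{x/\lambda})-1\big).$$
Use the product formulas for the Bessel function $I_0$ and for $\cosh u-1=2\sinh^2(u/2)$. They write each $\psi_i$ as $Cx^\alpha\prod_j(1+t_jx)$ with $\alpha\in\{0,\frac12\}$ and $t_j\ge0$. So both functions are nondecreasing and log-concave.

The choice $\psi_1$ gives $\lambda$ times a noncentral chi-square variable with two degrees of freedom. Therefore **$X$ is log-concave if its largest coefficient is repeated.**

**3. A mildly noncentral extreme term.** Relabel the coefficients of $X$ as $\lambda_1>\lambda_2\ge\lambda_3\ge\cdots$. We claim that **$X$ is tame if $m_1^2\le2+\sqrt2$.** By approximation, assume that the sum is finite and $\lambda_2>0$.

We expand in gamma laws in the manner of Ruben (1962). Put $\nu=m_1^2/2$ and $\rho=1-\lambda_2/\lambda_1\in(0,1)$. For $s\ge0$, put
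$$z=\frac1{1+2\lambda_2s},\qquad y=\frac1{1+2\lambda_1s}=\frac{(1-\rho)z}{1-\rho z}.$$
Then
$$\mathbb Ee^{-s\lambda_1(Z+m_1)^2}=y^{1/2}e^{\nu(y-1)}=z^{1/2}\,w(z),\qquad w(z)=\Big(\frac{1-\rho}{1-\rho z}\Big)^{1/2}e^{\nu(y-1)} .$$
The series $w(z)=\sum_{n\ge0}w_nz^n$ has nonnegative coefficients, and $w(1)=1$. So $\lambda_1(Z+m_1)^2$ has the law of an independent sum $A+\lambda_2Z'^2$, where $A$ is a gamma variable with scale $2\lambda_2$ and shape $n$ with probability $w_n$. The variable
$$L=\lambda_2Z'^2+\sum_{j\ge2}\lambda_j(Z_j+m_j)^2$$
is log-concave by Step 2.

For $x>0$ we have $g_A(x)=(2\lambda_2)^{-1}\,\mathbb Ew_{N+1}$, where $N$ is Poisson with mean $x/(2\lambda_2)$. It therefore suffices to show that $w_n\le w_{n-1}$ for $n\ge2$. Since $1-z=(1-y)(1-\rho z)$,
$$(1-z)w(z)=(1-\rho)^{1/2}e^{-\nu}\sum_{k\ge0}q_k\,y^k(1-\rho z)^{1/2},$$
where $q_0=1$ and $q_k=\nu^{k-1}(\nu-k)/k!$ for $k\ge1$. Put $t=(1-\rho)/\rho$. The binomial series shows that $w_n-w_{n-1}$ is a positive multiple of
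$$\sqrt\pi\sum_{k=0}^n\frac{q_k}{\Gamma(k-\frac12)}\,\frac{n!}{(n-k)!}\,t^k .$$
As $\nu<2$, the terms with $k\ge3$ are nonpositive. For $n\ge2$, the first three terms add up to
$$-\tfrac12+(\nu-1)nt-\nu(2-\nu)n(n-1)t^2\ \le\ -\tfrac12\big[1-2(\nu-1)nt+\nu(2-\nu)(nt)^2\big].$$
The bracket is nonnegative if $\nu\le1$ or $(\nu-1)^2\le\nu(2-\nu)$. One of these holds whenever $\nu\le1+2^{-1/2}$. This proves the claim.

Applying Steps 2 and 3 to both $X$ and $Y$, and then using (3), proves part (b).

**4. Splitting the extreme term.** The density of $\lambda_1(Z+m_1)^2$ is
$$e^{-m_1^2/2}\,(2\pi\lambda_1x)^{-1/2}\,e^{-x/(2\lambda_1)}\cosh\big(m_1\sqrt{x/\lambda_1}\big).$$
Write $\cosh=1+(\cosh-1)$. This expresses the law as a mixture of the law of $\lambda_1Z^2$, with weight $e^{-m_1^2/2}$, and a law of the type $\psi_2$.

Now add the other terms of $X$. The first component becomes tame by Step 3, and the second becomes log-concave by Step 2. So $X$ is a mixture of a tame law with weight $\omega_+$ and a log-concave law with weight $1-\omega_+$. This remains true, with $\omega_+=0$, if $X$ has no terms or its largest coefficient is repeated.

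The same holds for $Y$, with weight $\omega_-$. By (3), all four combinations are unimodal. The last one is a convolution of log-concave laws. This proves part (a). ∎

**5. Proof of Corollary 1.** The lower bounds follow by testing half-lines and intervals.

For the upper bounds, let $g\le f_S$ be one of the four weighted components. Its superlevel sets $I_u=\{g>u\}$ are nested intervals. For $|E|\le\varepsilon$, the layer cake formula gives
$$\max\Big\{\int_Eg,\ \ \frac12\int|g(x)-g(x-\varepsilon)|\,dx\Big\}\le\int_0^\infty\min(|I_u|,\varepsilon)\,du .$$
Up to endpoints, some interval $J$ of length $\varepsilon$ contains all the shorter $I_u$ and lies inside all the longer ones. So the right side equals $\int_Jg\le Q_S(\varepsilon)$. Now sum over the four components.

Finally, $Q_S(y)\le(1+y/\varepsilon)Q_S(\varepsilon)$ by subadditivity. Conditioning on $R$ and taking $\varepsilon=\mathbb E|R|$ gives
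$$d_{\rm TV}(S,S+R)\le4\,\mathbb EQ_S(|R|)\le8\,Q_S(\mathbb E|R|).\qquad∎$$

## 8 Proof of Theorem 2

We use the Brouwer degree with its standard properties: existence of zeros, homotopy invariance, excision and the product formula (Deimling, 1985). We also use two facts about sign changes.

**(V1)** If $g$ is continuous on an open set and $g_j\to g$ pointwise outside a finite set, then $V(g)\le\liminf V(g_j)$.

**(V2)** If $g$ is continuous and nonzero at $x_0$, then multiplying or dividing $g$ by $x-x_0$ adds at least one sign change.

For (V2), include among the test points one point just to each side of $x_0$.

**1. Families with a flat point.** A *$(d,r)$-family* consists of a bounded open set $\Omega\subset\mathbb R^d$, forms $S_\theta$ with densities $f_\theta$ for $\theta\in\overline\Omega$, and a continuous map $G:\overline\Omega\to\mathbb R^d$, with the following properties.

- **(F1)** $S_\theta=B(W_\theta)$, where $B$ is a standard form on $\mathbb R^d$ with an *odd* number of negative squares. The coordinates of $W_\theta$ are $\alpha_i(\theta)+\beta_i(\theta)Z_i$, with $\alpha_i$ and $\beta_i>0$ continuous.
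- **(F2)** $G\ne0$ on $\partial\Omega$ and $\deg(G,\Omega,0)\ne0$. The functions $f_\theta^{(k)}(-1)$, $1\le k<r$, are among the coordinates of $G$.
- **(F3)** On $K=G^{-1}(0)$, the value $f^{(r)}_\theta(-1)$ has a fixed sign $s\in\{\pm1\}$, and
$$h_\theta(x)=\frac{f_\theta'(x)}{(x+1)^{r-1}}$$
has at least $2d-r+1$ sign changes on $\mathbb R\setminus\{0\}$.

The set $K$ is compact and nonempty. For $\theta\in K$, the function $h_\theta$ extends continuously to $-1$ with a nonzero value. By excision, we may replace $\Omega$ with any smaller open neighborhood of $K$.

Let $w_\theta$ be the density of $W_\theta$. By Lemma 2, $f_\theta=M[w_\theta]$ depends continuously on $\theta$ in $C^\infty(\mathbb R\setminus\{0\})$.

A $(1,1)$-family is given by $\Omega=(-1,1)$, $G(\theta)=\theta$ and $S_\theta=-(1+Z_1/3)^2$. Indeed, the density $g$ of $(Z+3)^2$ satisfies
$$2y\,g'(y)/g(y)=-1-y+3\sqrt y\tanh(3\sqrt y).$$
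This is negative near $0$, positive at $y=1$ and negative at $y=9$. So $f_\theta'$ has at least two sign changes, and $f_\theta'(-1)>0$.

**2. Lowering the order.** *A $(d,r)$-family with $r\ge2$ yields a $(d,r-1)$-family with either prescribed sign $s$.*

Replace the coordinate $f_\theta^{(r-1)}(-1)$ of $G$ by $f_\theta^{(r-1)}(-1)-\delta$, where $\delta$ is small and has the prescribed sign. The degree is unchanged, and $f_\theta^{(r-1)}(-1)=\delta$ on the new zero set.

It remains to count sign changes. Let $\delta_j\to0$, and let $\theta_j$ be any zeros of the corresponding maps. Along a subsequence, $\theta_j\to\theta\in K$, and
$$f'_{\theta_j}(x)/(x+1)^{r-2}\to(x+1)h_\theta(x)\qquad(x\ne-1,0).$$
By (V1) and (V2), the left side eventually has at least $2d-r+2$ sign changes. Hence (F3) holds once $|\delta|$ is small enough.

**3. Adding one term.** Let $d\ge2$, and take a $(d-1,r)$-family with $r=\lfloor d/2\rfloor$. Put
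$$T_{\theta,\eta}=S_\theta+(1+\eta Z_d)^2,$$
and let $f_{\theta,\eta}$ be its density. The new standard form $B(z)+z_d^2$ has signature $(p,q)$ with $q$ odd. From now on, $M$ and $c_k^\pm$ refer to this form.

Let $\varphi_\eta$ be the $N(1,\eta^2)$ density, and set
$$\gamma=r+1-\tfrac d2\in\{\tfrac12,1\},\qquad\epsilon=\varphi_\eta(0),\qquad\rho=\epsilon^{1/\gamma}.$$
For small $\eta$ we have $\epsilon^2\le\rho\le\epsilon$.

Fix a smooth cutoff $0\le\chi\le1$ that is supported in $[-\frac1{10},\frac1{10}]$ and equals 1 near $0$. Then
$$f_{\theta,\eta}=M[w_\theta\otimes\chi\varphi_\eta]+f_\theta*g_\eta,$$
where $g_\eta$ is the density of the image of $(1-\chi)\varphi_\eta\,dz$ under $z\mapsto z^2$.

Consider the second summand. The function $g_\eta$ is smooth and nonnegative, and its mass tends to 1 as $\eta\to0$. Outside any neighborhood of $1$, it tends to zero uniformly with all its derivatives. Split $g_\eta$ by a fixed cutoff near 1. In the near part of the convolution, differentiate $f_\theta$. In the far part, differentiate $g_\eta$ and use $\|f_\theta\|_1=1$. This gives, for every $k\ge0$,
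$$(f_\theta*g_\eta)^{(k)}(x)\to f_\theta^{(k)}(x-1),$$
uniformly in $\theta$ and locally uniformly in $x\ne1$.

For the first summand, all derivatives of $\chi\varphi_\eta$ are bounded by a power of $1/\eta$ times $e^{-0.81/(2\eta^2)}$. So every Schwartz norm of $w_\theta\otimes\chi\varphi_\eta$ is $O(\epsilon^{4/5})$. Its value at the origin is $\epsilon\,w_\theta(0)$. In particular,
$$f^{(k)}_{\theta,\eta}(x)\to f^{(k)}_\theta(x-1)\qquad(x\neq0,1),\tag{4}$$
uniformly in $\theta$.

Now apply Lemma 2 at $x=e\rho t$, where $e=\pm1$. Uniformly in $\theta$ and in $t$ in compact subsets of $(0,\infty)$,
$$\begin{aligned}
f^{(k)}_{\theta,\eta}(e\rho t)&\to f_\theta^{(k)}(-1)\qquad(1\le k<r),\\
f^{(r)}_{\theta,\eta}(e\rho t)&\to f_\theta^{(r)}(-1)+w_\theta(0)\,c_r^e\,t^{-\gamma},\\
\rho\,f^{(r+1)}_{\theta,\eta}(e\rho t)&\to w_\theta(0)\,c_{r+1}^e\,t^{-\gamma-1}.
\end{aligned}\tag{5}$$
The error from Lemma 2 is $O(\epsilon^{4/5}\rho^{-1/4})=O(\epsilon^{3/10})$ in the first line. In the other two it is $O(\epsilon^{-1/5}\rho^{1/4})=O(\epsilon^{1/20})$.

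**4. Raising the order.** *In the setting of Step 3, suppose that $s\,c_r^e<0$, where $e=-1$ if $d$ is odd. Then every sufficiently small $\eta$ yields a $(d,r+1)$-family.*

Shrink $\Omega$ so that $s\,f_\theta^{(r)}(-1)>0$ on $\overline\Omega$. Choose $0<t_1<t_2$ so that, for all $\theta$, the second limit in (5) has sign $-s$ at $t_1$ and sign $s$ at $t_2$. Put $\Omega'=\Omega\times(t_1,t_2)$.

Define $G_\eta$ on $\overline{\Omega'}$ by modifying $G$ in two ways. Replace each coordinate $f^{(k)}_\theta(-1)$, $1\le k<r$, by $f^{(k)}_{\theta,\eta}(e\rho t)$. Then append the coordinate $f^{(r)}_{\theta,\eta}(e\rho t)$. By (5), $G_\eta$ converges uniformly to
$$\big(G(\theta),\ f_\theta^{(r)}(-1)+w_\theta(0)\,c_r^e\,t^{-\gamma}\big).$$
The linear homotopy from this map to $\big(G(\theta),\,s(t-\frac{t_1+t_2}2)\big)$ has no zero on $\partial\Omega'$. So $G_\eta$ has nonzero degree for small $\eta$. Since $c_r^e\neq0$ implies $c_{r+1}^e\ne0$, the third limit in (5) shows that $f^{(r+1)}_{\theta,\eta}(e\rho t)$ has a fixed sign on $\overline{\Omega'}$.

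To count sign changes, let $\eta_j\to0$ and let $(\theta_j,t_j')$ be any zeros of $G_{\eta_j}$. Along a subsequence, $\theta_j\to\theta\in K$. By (4),
$$\frac{f'_{\theta_j,\eta_j}(x)}{(x-e\rho_jt_j')^r}\to\frac{f_\theta'(x-1)}{x^r}=\frac{h_\theta(x-1)}{x}\qquad(x\ne0,1).$$
By (F3) and (V2), the limit has at least $2(d-1)-r+2=2d-r$ sign changes. By (V1), for small $\eta$ the same count holds at every zero of $G_\eta$. This is the count required of a $(d,r+1)$-family.

Finally, move the flat point back to $-1$ by setting
$$S_{(\theta,t)}=-\frac{T_{\theta,\eta}}{e\rho t}.\tag{6}$$
The $k$-th derivative of its density at $-1$ is $\rho t\,(-e\rho t)^kf^{(k)}_{\theta,\eta}(e\rho t)$. Multiplying the corresponding coordinates of $G_\eta$ by these factors changes at most the sign of the degree. So (F2) and (F3) hold.

If $e=-1$, the number of negative squares is $q$. If $e=1$, it is $p$, which is odd because $d$ is then even. So (F1) holds too.

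**5. Induction and part (a).** We show that a $(d,\lfloor d/2\rfloor+1)$-family exists for every $d$. Step 1 gives the case $d=1$. Suppose the case $d-1$ holds, and put $r=\lfloor d/2\rfloor$. Since $q$ is odd, $c_r^-\ne0$.

- If $d$ is even, we have a $(d-1,r)$-family. Since $p+q=2r$, the formulas in Lemma 2 give $c_r^+=-c_r^-$. So one of the two values of $e$ satisfies $s\,c_r^e<0$.
- If $d$ is odd, we have a $(d-1,r+1)$-family. Step 2 turns it into a $(d-1,r)$-family with $s\,c_r^-<0$.

In either case Step 4 completes the induction.

Now apply Step 2 repeatedly to obtain a $(d,1)$-family. For any $\theta$ in its zero set, $V(f_\theta')\ge2d$. Lemma 1(ii) gives $\mathfrak m(S_\theta)\ge d+1$.

**6. Infinitely many modes.** Run the induction forever. Write $\Omega_d$, $K_d$ and $S_\theta^{(d)}$ for the data of the $(d,\lfloor d/2\rfloor+1)$-family. On $K_d$ we have $V(f_\theta')\ge V(h_\theta)\ge d$, so $\mathfrak m(S^{(d)}_\theta)>d/2$.

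Before building the next family, use Lemma 1(i) and compactness to shrink $\Omega_d$ and choose $\delta_d\in(0,1]$ with the following property:

> every form within $L^2$ distance $\delta_d$ of some $S^{(d)}_\theta$, $\theta\in\overline{\Omega_d}$, has more than $d/2$ modes.

At stage $j$, take $\eta_j\le2^{-j-2}\min_{i<j}\delta_i$, and also so small that $\rho t_2\le1$.

The set $\overline{\Omega_{d+1}}$ projects into $\overline{\Omega_d}$. By compactness, some infinite parameter sequence has its first $d$ entries in $\overline{\Omega_d}$ for every $d$. Along this sequence, (6) reads
$$S^{(j)}=\kappa_j\big(S^{(j-1)}+(1+\eta_jZ_j)^2\big),\qquad|\kappa_j|\ge1.$$
Define
$$S=S^{(1)}+\sum_{j\ge2}\frac{(1+\eta_jZ_j)^2-1}{\kappa_2\cdots\kappa_{j-1}} .$$
This form has summable coefficients and infinitely many nonzero $\lambda_k$, so its density is $C^\infty$.

For each $d$, the variable $\kappa_2\cdots\kappa_dS$ differs from $S^{(d)}$ by a constant plus a variable of $L^2$ norm at most $\sum_{j>d}4\eta_j\le\delta_d$. Affine maps preserve the number of modes. Hence $\mathfrak m(S)>d/2$ for every $d$. ∎

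## 9 Conclusion and Future Work

An indefinite noncentral form can have infinitely many modes, yet its concentration function controls arbitrary sets and shifts within a factor of 4. Three constants are left undetermined.

1. **The number of components.** The best universal number in Theorem 1(a) is three or four. We have not decided which.
2. **The growth of the number of modes.** With $n$ noncentral terms, the largest possible number of modes lies between $n+1$ and $7\cdot2^n$. We do not know whether it is linear in $n$.
3. **The unimodality threshold.** The best constant in Theorem 1(b) lies between $2+\sqrt2$ and Yu's constant. If it equals the latter, then $S$ is unimodal whenever each extreme term is unimodal by itself.

## References

Baryshnikov, Y. and Ghrist, R. (2011). Unimodal category and topological statistics. *Proc. NOLTA 2011*.

Bobkov, S. G., Naumov, A. A. and Ulyanov, V. V. (2020). Two-sided inequalities for the density function's maximum of weighted chi-square sums. arXiv:2012.10747.

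Choudhary, A. and Kuchibhotla, A. K. (2026). On the Lévy concentration function of Gaussian quadratic forms with applications to second order U-statistics. arXiv:2606.25441.

Deimling, K. (1985). *Nonlinear Functional Analysis*. Springer.

Dharmadhikari, S. and Joag-Dev, K. (1988). *Unimodality, Convexity, and Applications*. Academic Press.

Gaunt, R. E. and Ouimet, F. (2026). Log-convexity and log-concavity of noncentral gamma sums and differences. arXiv:2607.09499.

Ibragimov, I. A. (1956). On the composition of unimodal distributions. *Theory Probab. Appl.* 1, 255–260.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific J. Math.* 9, 1141–1164.

Kosov, E. (2018). Fractional smoothness of images of logarithmically concave measures under polynomials. *J. Math. Anal. Appl.* 462, 390–406.

Kosov, E. (2021). Bounds for the total variation distance between second degree polynomials in normal random variables. arXiv:2105.04016.

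Kwaśnicki, M. (2020). A new class of bell-shaped functions. *Trans. Amer. Math. Soc.* 373, 2255–2280.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Ruben, H. (1962). Probability content of regions under spherical normal distributions, IV. *Ann. Math. Statist.* 33, 542–570.

Simon, T. (2015). Positive stable densities and the bell-shape. *Proc. Amer. Math. Soc.* 143, 885–895.

Tengstrand, A. (1960). Distributions invariant under an orthogonal group of arbitrary signature. *Math. Scand.* 8, 201–218.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* 6, 523–531.

Yu, Y. (2011). The shape of the noncentral chi-square density. arXiv:1106.5241.

# Appendix

## S.1 Proof of Lemma 1

(i) Replace the points in the definition of $\mathfrak m(S)$ by short disjoint intervals of equal length. Their probabilities satisfy the same strict inequalities under $S$, and hence under $S_j$ for large $j$. In each odd-numbered interval, pick a point of smoothness where $f_{S_j}$ is at least its average. In each even-numbered interval, pick one where it is at most its average.

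(ii) Let $f_S'$ alternate in sign at $x_0<\dots<x_{2n}$. If the signs at $x_i,x_{i+1}$ are $+,-$, then some point between them has a larger value of $f_S$ than both. If the signs are $-,+$, some point between them has a smaller value than both. This gives $2n$ points that are alternately high and low. Append $x_0$ or $x_{2n}$ at the end where the sequence is low.

(iii) Use the mean value theorem together with $\liminf_{x\to\pm\infty}f_S(x)=0$. ∎

## S.2 Proof of Lemma 2

The Fourier transform of $M[w]$ is the smooth function $\Psi(t)=\int e^{itB(z)}w(z)\,dz$. For $t\ne0$, the Fresnel integral and Parseval's identity give
$$\Psi(t)=\Psi_0(t)\int e^{-iB(\xi)/(4t)}\,\widehat w(\xi)\,\frac{d\xi}{(2\pi)^d},\qquad\Psi_0(t)=\Big(\frac\pi{|t|}\Big)^{d/2}e^{i\pi(p-q)\operatorname{sgn}(t)/4}.$$
The last integral is a smooth function of $1/t$. It equals $w(0)$ at $1/t=0$, and its derivatives are bounded by Schwartz norms of $w$.

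Call $a$ a *symbol of order $\beta$* if $|a^{(j)}(t)|\le C_j(1+|t|)^{\beta-j}$ for all $j$, where each $C_j$ is a Schwartz norm of $w$. By integration by parts, the inverse Fourier transform of a symbol is smooth away from $0$, with locally uniform bounds. If $\beta>-1$, it is $O(|x|^{-1-\beta})$ for $|x|\le1$. To see this, cut off smoothly at $|t|=1/|x|$ and integrate the outer part by parts.

The function $a(t)=(-it)^k\Psi(t)$ is a symbol of order $\gamma-1$. This proves the continuity statement. If $\gamma\le0$, then $a$ is also a symbol of order $-3/4$, which gives the first bound.

If $\gamma>0$, then $\gamma\ge\frac12$. The difference $a(t)-w(0)(-it)^k\Psi_0(t)$ is a compactly supported integrable function plus a symbol of order $\gamma-2\le\gamma-\frac54$. Its inverse transform is therefore $O(|x|^{1/4-\gamma})$. For $x\neq0$, the inverse transform of the locally integrable homogeneous function $(-it)^k\Psi_0(t)$ is
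$$\pi^{d/2-1}\,\Gamma(\gamma)\,|x|^{-\gamma}\cos\Big(-\frac{\pi k}2+\frac{\pi(p-q)}4-\frac{\pi\gamma}2\operatorname{sgn}x\Big).$$
The cosine equals $\sin(\pi q/2)$ for $x<0$ and $(-1)^k\sin(\pi p/2)$ for $x>0$. ∎

## S.3 Proof of Theorem 3

We use three variation diminishing facts (Karlin, 1968; Karlin and McGregor, 1959).

- Convolving a bounded continuous function with an exponential law does not increase $V$.
- A Laplace transform has no more sign changes than the function transformed.
- If $Y$ is a Feller process on $\mathbb R$ with continuous paths and $g$ is bounded and continuous, then $x\mapsto\mathbb E_xg(Y_T)$ has at most $V(g)$ sign changes.

**Reduction.** A Gaussian term is a limit in law of central forms. So by Lemma 1(i) we may assume that $S=\sum_j\lambda_j(Z_j+m_j)^2$ is a finite sum with distinct nonzero $\lambda_j$ and at most $n$ nonzero $m_j$. We may also assume that there is an even number of terms of each sign, with at least six positive ones. Then $f_S\in C^1$.

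Put $\ell_j=2\lambda_j$ and $\alpha_j=\lambda_jm_j^2$. For imaginary $\zeta\neq0$,
$$\mathbb Ee^{S/\zeta}=\prod_j(1-\ell_j/\zeta)^{-1/2}\,e^{\alpha_j/(\zeta-\ell_j)} .$$
Set aside the six smallest positive $\ell_j$. Group the others into consecutive pairs $(\ell,\ell')$ of the same sign, with $|\ell|>|\ell'|$. From each pair remove the factor $(1-\ell'/\zeta)^{-1}$, which corresponds to a positive or negative exponential variable.

For a set $J$ of noncentral indices, define on the upper half-plane
$$R_J(\zeta)=\prod_{\rm six}(\zeta-\ell_j)^{-1/2}\prod_{\rm pairs}\Big(\frac{\zeta-\ell'}{\zeta-\ell}\Big)^{1/2}\prod_{j\in J}e^{\alpha_j/(\zeta-\ell_j)},$$
with branches chosen so that $R_J\sim\zeta^{-3}$ at infinity.

On the real axis, $\operatorname{Im}R_J$ is negative inside each pair. It is negative, positive and negative on the first, third and fifth gaps between the six points, and it vanishes elsewhere. So it has two sign changes.

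Call $(J,\xi)$ *admissible* if $\alpha_j(\ell_j-\xi)>0$ for all $j\in J$. In that case put
$$v_{J,\xi}(x)=\operatorname{Im}\int_\xi^{\xi+i\infty}R_J(\zeta)\,e^{-x/(\zeta-\xi)}\,d\zeta .$$
This function is bounded and continuous. Let $J_*$ be the set of all noncentral indices. By Fourier inversion, $\pi f_S'$ is the convolution of $v_{J_*,0}$ with the removed exponential laws. By Lemma 1(iii), it suffices to prove that
$$V(v_{J,\xi})\le N_{|J|},\qquad N_k=14\cdot2^k-9,$$
for every admissible pair. We use induction on $|J|$.

**The half-line $x>0$.** Suppose first that no $j\in J$ has $\ell_j>\xi$. Rotating the contour gives
$$v_{J,\xi}(x)=\int_0^\infty\operatorname{Im}R_J(\xi+t)\,e^{-x/t}\,dt,$$
which has at most two sign changes.

Otherwise, let $\ell_j$ be the smallest such point, and put $T=\ell_j-\xi$ and $J'=J\setminus\{j\}$. The pair $(J',\ell_j)$ is admissible. In the half-strip $\xi\le\operatorname{Re}\zeta\le\ell_j$, all the exponential factors have modulus at most 1. So we may move the contour to the segment $[\xi,\ell_j]$ followed by the vertical ray from $\ell_j$.

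Let $Y$ be Feller's branching diffusion, with generator $y\,\partial_y^2$, until it hits $0$ at time $\tau$. On $(-\infty,0]$ let it move left at unit speed. This is a Feller process with continuous paths. For $x>0$ it satisfies
$$\mathbb P_x(\tau\le t)=e^{-x/t},\qquad\mathbb E_xe^{-Y_T^+/u}=e^{-x/(u+T)}\quad(\operatorname{Re}u\ge0,\ u\neq0).$$
Use the first identity on the segment, and the second on the ray with $u=\zeta-\ell_j$. This gives $v_{J,\xi}(x)=\mathbb E_xg(Y_T)$, where
$$g(y)=v_{J',\ell_j}(y^+-\alpha_j)+\int_0^{\min(y^-,\,T)}\operatorname{Im}R_J(\ell_j-u)\,du .$$
The function $g$ has at most $N_{|J|-1}$ sign changes on $y\ge0$. By Rolle's theorem it has at most three on $y<0$. Hence $v_{J,\xi}$ has at most $N_{|J|-1}+4$ sign changes on $x>0$.

**The whole line.** For $x<0$, move the contour to the left and argue in the same way. The origin contributes at most one more sign change. The total is at most $5=N_0$ if $J$ is empty, and at most $2N_{|J|-1}+9=N_{|J|}$ otherwise. ∎

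## S.4 Proof of Theorem 1(c)

Let $g$ be the density of $(Z+m)^2$, and put $H=2\max\{g(1),g(3)\}$. As $m\to\infty$, $H$ is exponentially small, while $g(m^2)\ge1/(2m\sqrt{2\pi})$. Fix $m>2$ with $g(m^2)>H$, and choose $y_0\in(0,1)$ with $g(y_0)>H$. Let
$$S=2(1+\eta Z_2)^2-(Z_1+m)^2 .$$
By (4) and scaling, $f_S(x)\to g(2-x)$ as $\eta\to0$, for $x\ne0,2$. For each fixed $\eta$, Lemma 2 gives $f_S'(x)\sim-C/x$ at $0$ with $C>0$. So $f_S$ has a pole at $0$.

For small $\eta$ we therefore have five points
$$2-m^2<-1<x_*<1<2-y_0,$$
with $x_*\ne0$ close to $0$, such that $f_S$ at each of the first, third and fifth points exceeds $2\max\{f_S(-1),f_S(1)\}$.

Suppose that $f_S$ were a sum of two nonnegative unimodal functions. By continuity, we may move the five points slightly so that this identity holds at each of them. One of the two functions then carries at least half of $f_S$ at two of the three high points. Being unimodal, it exceeds $f_S$ at a low point between them, which is a contradiction. ∎
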